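# The Bit Complexity of Nonconvex Agnostic Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic federated learning (AFL) minimizes the largest of $m$ local losses over a $d$-dimensional model. For smooth nonconvex losses, recent compressed methods reach an $\varepsilon$-stationary solution by exchanging $\widetilde O(dm\varepsilon^{-8})$ numbers, and the amount of communication that is necessary has been unknown. We determine it up to constant factors when $d\ge m^2\log m$ and $d^{-O(1)}\le\varepsilon\le c/m$. The optimal total communication is $\Theta(dm\varepsilon^{-2})$ bits, and the optimal uplink communication is $\Theta(dm^{2/3}\varepsilon^{-2})$ bits. One algorithm, AFL-SK, attains both bounds in $O(\varepsilon^{-2})$ synchronization rounds. It refreshes the local gradients every $m^{1/3}$ steps and corrects them with sketches whose lengths are proportional to the dual weights. The lower bounds hold for all randomized protocols, with arbitrary encodings, shared randomness, partial participation, and unlimited local computation.

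## 1 Introduction

In federated learning, a server and $m$ workers train one model on data that stay with the workers (McMahan et al., 2017). When the local distributions differ, a small average loss can conceal a large loss on some workers. Agnostic federated learning (AFL), introduced by Mohri et al. (2019), guards against this by solving

$$
\min_{w\in\mathbb R^d}\Big\{\Phi(w)=\max_{q\in\Delta_m}\sum_{i=1}^m q_iR_i(w)=\max_{i\in[m]}R_i(w)\Big\}.\tag{1}
$$

Here $\Delta_m$ is the probability simplex and $R_i$ is the expected loss of worker $i$. Problem (1) is also the objective of group distributionally robust optimization (GDRO; Sagawa et al., 2020). We study it for smooth nonconvex $R_i$.

Bai et al. (2026) recently improved the communication guarantees of federated methods for (1). With restarted mirror ascent and bidirectional compression, they find an $\varepsilon$-stationary solution after exchanging $O(dm(\log m)^{3/2}\varepsilon^{-8})$ numbers. Their work leaves two basic questions open.

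1. How many bits are necessary? The lower bounds available for comparison concern the average loss, and they restrict the algorithm and the compressor (Huang et al., 2022; Tyurin, 2025).
2. Must the cost grow linearly in $m$? For the average loss, variance reduction replaces $m$ by $\sqrt m$ in the leading term (Li et al., 2021; Gorbunov et al., 2021). This relies on fixed aggregation weights, whereas the weights in (1) can change completely in one step.

We answer both questions, and the answer depends on the direction of communication. The total cost is linear in $m$. The uplink cost, meaning the number of bits sent by workers, grows as $m^{2/3}$.

For the upper bounds, we start from a quantized trust-region method, AFL-TR. We then let the server keep gradients that are up to $\nu$ steps old. Refreshing them costs $O(dm/\nu)$ bits per step. We show that $O(d\nu^2)$ further bits per step compensate for their staleness, even though the relevant dual weights are not known in advance. The choice $\nu\approx m^{1/3}$ gives AFL-SK.

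For the lower bounds, zero-chain arguments are unavailable, because each worker may know its entire objective and send any function of it. We instead build objectives whose stationary points reveal the combined answer to $\Theta(\varepsilon^{-2})$ table lookups. We prove that each lookup forces a group of workers to upload a $\Theta(d)$-dimensional key, and forces the server to forward that key to $\Omega(m)$ workers.

**Table 1: Guarantees for nonconvex AFL.** The first three rows count real numbers and the last three count bits. The DRFA entries follow the accounting of Bai et al. (2026). The entry marked † concerns protocols that exchange $O(dm)$ bits per round. The theorems state the parameter ranges.

| Method | Synchronization rounds | Uplink cost | Total cost |
|---|---|---|---|
| DRFA, fully synchronized (Deng et al., 2020) | $O(m^2\varepsilon^{-8})$ | $O(dm^3\varepsilon^{-8})$ | $O(dm^3\varepsilon^{-8})$ |
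| AFL-Com (Bai et al., 2026) | $\widetilde O(\varepsilon^{-8})$ | $\widetilde O(dm\varepsilon^{-8})$ | $\widetilde O(dm\varepsilon^{-8})$ |
| Prox-linear method run at the server | $O(\varepsilon^{-2})$ | $O(dm\varepsilon^{-2})$ | $O(dm\varepsilon^{-2})$ |
| AFL-TR (Theorem 1) | $O(\varepsilon^{-2})$ | $O(dm\varepsilon^{-2})$ | $O(dm\varepsilon^{-2})$ |
| AFL-SK (Theorem 2) | $O(\varepsilon^{-2})$ | $O(dm^{2/3}\varepsilon^{-2})$ | $O(dm\varepsilon^{-2})$ |
| Every protocol (Theorem 3) | $\Omega(\varepsilon^{-2})$ † | $\Omega(dm^{2/3}\varepsilon^{-2})$ | $\Omega(dm\varepsilon^{-2})$ |

We make three contributions.

1. We prove that every protocol exchanges $\Omega(dm\varepsilon^{-2})$ bits. Once each coordinate is encoded with $O(1)$ bits, no combination of compression, local updates, and worker sampling gains more than a constant factor in the worst case.
2. We give an algorithm with optimal total cost whose uplink cost is only $O(dm^{2/3}\varepsilon^{-2})$.
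3. We prove that the exponent $2/3$ is optimal, even when the downlink is free.

## 2 Related Work

### 2.1 Agnostic Federated Learning and GDRO

The federated methods of Mohri et al. (2019), Deng et al. (2020), and Bai et al. (2026) alternate gradient steps on $w$ and $q$. Luo et al. (2026) treat the same objective over decentralized networks under a different stationarity criterion. Wu et al. (2026) prove oracle lower bounds for general nonconvex–concave problems. These do not constrain the number of bits sent by workers that know their objectives.

Problem (1) is a convex function of a smooth map. Trust-region and prox-linear methods solve such problems with $O(\varepsilon^{-2})$ Jacobian evaluations (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019). Our round counts come from this classical fact.

### 2.2 Communication Compression and Its Limits

We encode differences from previously transmitted vectors, as in DIANA, EF21, and EF21-P (Mishchenko et al., 2019; Richtárik et al., 2021; Gruntkowska et al., 2023). Our sketch is the one-bit Gaussian estimator familiar from Plan and Vershynin (2013). Bai et al. (2026) compress dual-weighted gradients, and Askin et al. (2025) compute multi-objective weights from an approximate Gram matrix. The balance between $m/\nu$ and $\nu^2$ also appears in nonconvex SVRG (Reddi et al., 2016). For finite sums that balance was later improved, whereas we show it to be optimal for AFL.

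Lower bounds for unrestricted protocols go back to Tsitsiklis and Luo (1987) and include Vempala et al. (2020), Alistarh and Korhonen (2021), and Ghadiri et al. (2024). They concern global solutions, mainly of convex problems. For stationary points of an average loss, Huang et al. (2022), Gruntkowska et al. (2024), and Tyurin (2025) use the chain technique of Carmon et al. (2020) for zero-respecting methods with prescribed compressors.

Our lower bound draws on several earlier ideas. These are disjointness under product distributions (Babai et al., 1986), Fisher information under communication constraints (Barnes et al., 2020), and the embedding of verifiable computations into local search (Hubáček and Yogev, 2017; Babichenko et al., 2019). Spreading one direction weakly over many workers underlies the estimation bounds of Braverman et al. (2016) and the finite-sum oracle bound of Peng et al. (2026).

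## 3 Optimal Total Communication for Nonconvex AFL

### 3.1 Problem Setup and Existing Guarantees

Throughout, $m\ge2$, norms are Euclidean, and $\log$ has base two.

**Assumption 1.** Each $R_i$ is $L$-smooth and satisfies $\|\nabla R_i(w)\|\le G$ for all $w$.

**Assumption 2.** We have $\Phi(0)-\inf\Phi\le\Delta$ and $|R_i(0)|\le\Delta$ for all $i$.

**Assumption 3.** Worker $i$ can draw independent unbiased estimates of $R_i(w)$ and $\nabla R_i(w)$ with variances at most $\sigma_q^2$ and $\sigma_w^2$.

For nonnegative losses, Assumption 2 holds with $\Delta=\Phi(0)$. Only the algorithms use Assumption 3.

**Definition 1 (Stationarity).** Let $\Phi_{1/(2L)}(w)=\min_u\{\Phi(u)+L\|u-w\|^2\}$. A random point $w$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla\Phi_{1/(2L)}(w)\|\le\varepsilon$.

The function $\Phi+\frac L2\|\cdot\|^2$ is convex. If $\hat w$ is the minimizer in Definition 1, standard calculus (Drusvyatskiy and Paquette, 2019) gives

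$$
\nabla\Phi_{1/(2L)}(w)=2L(w-\hat w)\in\operatorname{conv}\{\nabla R_i(\hat w):R_i(\hat w)=\Phi(\hat w)\}.\tag{2}
$$

**Definition 2 (Protocol).** All parties share unlimited randomness. The server repeatedly chooses a worker, sends it a message, and receives a reply. Messages are self-delimiting binary strings. A reply may be any measurable function of $R_i$, the randomness, and the history of that worker's link. Finally, the server outputs a point. The *total cost* is the worst-case number of bits sent on all links. The *uplink cost* counts only the replies.

We write $K=L\Delta/\varepsilon^2$ and assume $K\ge1$.

**Existing guarantees and motivation.** A server that receives all local values and gradients can run a prox-linear method, exchanging $O(dmK)$ real numbers. Rounding the iterates directly would cost $\log(G/\varepsilon)$ bits per coordinate, since $\Phi$ is nonsmooth. We first remove this factor.

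### 3.2 AFL-TR: A Quantized Trust-Region Algorithm

To describe both algorithms, replace $R_i(w)$ by $R_i(\varrho w)/(L\varrho^2)$, where $\varrho=\varepsilon/(C_0L)$ and $C_0$ is a large absolute constant. In these units $L=1$, the target accuracy is $C_0$, and $\Delta=C_0^2K$. Set $T=\lceil\Delta\rceil$.

To send a vector *at accuracy $\beta$*, subtract a prediction known to both ends and round the difference to the grid $(\beta/\sqrt d)\mathbb Z^d$. Suppose the difference has norm at most $\alpha$, where $\alpha\ge\beta$. The resulting integer vector has $\ell_1$-norm at most $2d\alpha/\beta$, so $O(d\log(2\alpha/\beta))$ bits suffice.

A tilde denotes the last transmitted version of a quantity. Vectors are predicted by this version. The loss at step $t$ is predicted by $\tilde c_i+\langle\tilde g_i,\tilde w_t-\tilde w_{t-1}\rangle$. Initial predictions are zero.

> **Algorithm 1: AFL-TR**
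>
> Set $w_1=\tilde w_1=0$. For $t=1,\dots,T$:
>
> 1. **Each worker $i$** computes estimates $c_i$ and $g_i$ within distance $1$ of $R_i(\tilde w_t)$ and $\nabla R_i(\tilde w_t)$. It sends them at accuracy $1$, which defines $\tilde c_i$ and $\tilde g_i$.
> 2. **The server** sets $o=w_t-\tilde w_t$ and computes $v_t\in\arg\min_{\|v\|\le1}\max_i\{\tilde c_i+\langle\tilde g_i,o+v\rangle\}$.
> 3. **The server** sets $w_{t+1}=w_t+v_t$ and sends it at accuracy $1$, which defines $\tilde w_{t+1}$.
>
> Output $w_r$ for a uniformly random $r\in[T]$.

The exact iterate stays at the server. The workers only need a nearby point at which to linearize.

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 returns an $\varepsilon$-stationary solution in $O(K)$ synchronization rounds, with total cost $O\big(dmK+dm\log(2+G/\varepsilon)\big)$.

**Remark.** Theorem 1 combines known techniques, and its interest is that Theorem 3 shows it to be optimal. For fixed problem constants, both of our algorithms use $\widetilde O(\varepsilon^{-6})$ samples per worker. We do not optimize this count.

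## 4 AFL-SK: AFL with Dual-Weighted Sketches

### 4.1 Correcting Stale Gradients

Suppose that $\tilde g_i$ is refreshed only once every $\nu$ steps. The residuals $e_i=g_i-\tilde g_i$ then have norm $O(\nu)$. A good step has the form $-\sum_iq_ig_i$, so the server needs only one weighted sum of residuals.

Two obstacles remain. First, the weights $q$ depend on the unknown residuals. They are determined by inner products, however, and these can be estimated cheaply. Second, a unit error in the step can increase $\Phi$ by $G$. We therefore optimize the step over a subspace containing all stale gradients, which removes the harmful part of the error.

**Definition 3 (Sketch).** Let $\|e\|\le\rho$, and let $\gamma_1,\dots,\gamma_k$ be fresh shared standard Gaussian vectors. The sender transmits independent signs $s_l\in\{\pm1\}$ with $\mathbb E[s_l\mid\gamma_l]=\operatorname{sign}\langle\gamma_l,e\rangle\,\|e\|/\rho$. The *$k$-bit sketch* of $e$ is $\frac{\rho\sqrt{\pi/2}}k\sum_ls_l\gamma_l$.

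> **Algorithm 2: AFL-SK**
>
> Set $\nu=\lceil m^{1/3}\rceil$, $\rho=6\nu$, $k=\lceil\rho^2d/m\rceil$, and $w_1=\tilde w_1=0$. Let $C_1$ be a large absolute constant. For $t=1,\dots,T$:
>
> 1. **Each worker $i$** computes $c_i,g_i$ as in Algorithm 1 and sends $c_i$ at accuracy $1$. If $t\equiv1\pmod\nu$, it refreshes $\tilde g_i$ by sending $g_i$ at accuracy $\nu$. It then sends three independent $k$-bit sketches $e_i^1,e_i^2,e_i^3$ of $e_i=g_i-\tilde g_i$.
> 2. **The server** sets $o=w_t-\tilde w_t$ and $\mathcal U=\operatorname{span}\{o,\tilde g_1,\dots,\tilde g_m\}$. Let $P$ project onto $\mathcal U^\perp$. Let $\widehat\Gamma$ be a positive semidefinite matrix closest to $(\langle Pe_i^1,Pe_j^2\rangle)_{ij}$ in the maximum-entry norm. The server finds $(u,q)$ minimizing
> $$\max_i\{\tilde c_i+\langle\tilde g_i+e_i^1,o+u\rangle-(\widehat\Gamma q)_i\}\tag{3}$$
> subject to $u\in\mathcal U$, $\|u\|\le1$, $q\ge0$, $\sum_iq_i\le1$, and $q^\top\widehat\Gamma q\le1+C_1$.
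> 3. **Each worker $i$** with $q_i>0$ is told the integer $\lceil q_i\rho^2d\rceil$ and sends a sketch $e_i^4$ of $e_i$ with that many bits.
> 4. **The server** sets $\mathcal V=\mathcal U+\operatorname{span}\{\sum_iq_ie_i^4\}$ and computes
> $$v_t\in\arg\min_{v\in\mathcal V,\ \|v\|\le1}\max_i\{\tilde c_i+\langle\tilde g_i+e_i^3,o+v\rangle\}.$$
> It sets $w_{t+1}=w_t+v_t$ and sends it at accuracy $1$.
>
> Output $w_r$ for a uniformly random $r\in[T]$.

### 4.2 Guarantee

**Theorem 2.** Suppose Assumptions 1–3 hold and $d\ge m^2\log m$. Algorithm 2 returns an $\varepsilon$-stationary solution in $O(K)$ synchronization rounds. The server sends $O(dmK)$ bits, and the uplink cost is

$$
O\big(dm^{2/3}K+dm\log(2+G/\varepsilon)\big).
$$

**Remark.** After initialization, an average worker uploads $O(m^{-1/3})$ bits per coordinate per step. The long downlink message is the same for all workers. If a broadcast is charged only once, the displayed bound therefore covers both directions.

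## 5 Lower Bounds for Arbitrary Protocols

The hard instance consists of $\Theta(K)$ *stages*. Each stage has a Gaussian *key* of dimension $\Theta(d)$ and a short *password*. A group of $\nu^2$ workers holds noisy copies of the key, with noise about $\nu$ times the signal. Other workers hold long random tables of key–password pairs, and exactly one table contains the true pair. The task is to output the sum of all passwords modulo a fixed integer. We show that each stage costs $\Omega(\nu^2d)$ uplink bits to assemble the key, and $\Omega(d)$ bits per table to locate the pair.

To turn this task into an optimization problem, we store passwords in blocks of coordinates called *registers*. At a stationary point, each register is either empty or correct. A separate block moves to the key of the next unsolved stage. There, the worker holding the true pair becomes a maximizer in (1) and pushes an empty register toward its password. Full registers are summed into a larger register and then reused, like the digits of a counter. This reuse lets $K$ be any polynomial in $d$.

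Smoothness determines the uplink exponent. A worker needs $\nu$ steps to replace a gradient of norm $\nu$. We therefore let $\nu$ groups take turns, which requires $\nu^3$ workers.

**Theorem 3.** For every $\theta\ge1$ there are constants $c,C>0$ with the following property. Suppose that $C\le K\le d^\theta$, $2\le m\le d^\theta$, and $G/\varepsilon\ge CK^{1/4}$. Consider any protocol that returns an $\varepsilon$-stationary solution for all objectives satisfying Assumptions 1 and 2.

1. Its total cost is at least $c\,dmK$.
2. If also $\min\{d,K,G/\varepsilon\}\ge Cm$, its uplink cost is at least $c\,dm^{2/3}K$.

**Remark.** Fix $L,\Delta,G$, and $\theta$. Let $d\ge m^2\log m$ and $d^{-\theta}\le\varepsilon\le c'/m$, where $c'$ is a small enough constant. Theorem 2, and Theorem 3 with exponent $3\theta$, show that the optimal total and uplink costs are $\Theta(dm\varepsilon^{-2})$ and $\Theta(dm^{2/3}\varepsilon^{-2})$. AFL-SK attains them simultaneously.

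**Remark.** A protocol that exchanges at most $b$ bits per worker per round needs $\Omega(dK/b)$ rounds, whichever compressor it uses. For the average loss, PAGE exchanges only $O(dm+d\sqrt mK)$ numbers (Li et al., 2021). Up to the cost of encoding a number, the agnostic objective is thus polynomially more expensive in $m$, both in total and on the uplink.

## 6 Conclusion

We determined the bit complexity of nonconvex AFL for large models and inverse-polynomial accuracy. The total cost is $\Theta(dmK)$ and the uplink cost is $\Theta(dm^{2/3}K)$. These are worst-case statements. The hard objectives have exponentially long descriptions, so the bounds do not rule out savings for structured losses. We leave open the optimal uplink cost for $d<m^2\log m$, and both costs when $K$ is superpolynomial in $d$.

## A Analysis of the Algorithms

We use the units of Section 3.2 throughout this appendix.

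### A.1 Common Lemmas

**Lemma 1.** Let $\chi(w)=\Phi(w)-\min_{\|v\|\le1}\Phi(w+v)$. Suppose that, for some $a,b>0$ and all $t\le T$,
$$\mathbb E\Phi(w_{t+1})\le\mathbb E[\Phi(w_t)-a\chi(w_t)]+b.$$
Then $\mathbb E\|\nabla\Phi_{1/2}(w_r)\|\le2+4(1+b)/a$.

Call a random vector $\xi$ *$s$-sub-Gaussian* if $\mathbb Ee^{\langle x,\xi\rangle}\le e^{s^2\|x\|^2}$ for all $x$.

**Lemma 2.**

1. The error of a $k$-bit sketch is $\rho\sqrt{\pi/k}$-sub-Gaussian.
2. Let $\xi_1,\dots,\xi_N$ be $s$-sub-Gaussian, and let $P_1,\dots,P_N$ be fixed orthogonal projectors of rank at most $D$. Then $\mathbb E\max_j\|P_j\xi_j\|=O(s\sqrt{D+\log N})$.

**Local estimates.** A geometric median of batch means has error at most $1$, with probability $1-\delta$, from $O((1+\text{variance})\log(1/\delta))$ samples (Minsker, 2015). Choose $\delta$ so that all $2mT$ estimates succeed except with probability $1/(1+G)$. Message lengths are fixed in advance or announced by the server, and a value outside its allowed range is replaced by zero.

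Couple the run with an ideal run in which failed estimates are replaced by exact values. By (2), $\|\nabla\Phi_{1/2}\|\le G$, so the two expected stationarity measures differ by at most $1$. It suffices to analyze the ideal run.

At step $t$, define the convex function $M(v)=\max_i\{\tilde c_i+\langle g_i,o+v\rangle\}$. For $\|v\|\le1$ we have $\|o+v\|\le2$. The value error, gradient error, and Taylor remainder then contribute at most $2$ each, so

$$
|M(v)-\Phi(w_t+v)|\le6\qquad(\|v\|\le1).\tag{4}
$$

Moreover, $\|w_{t+1}-\tilde w_t\|\le2$ and $\|\tilde w_{t+1}-\tilde w_t\|\le3$. Hence each $g_i$ changes by at most $5$ per step.

### A.2 Proof of Theorem 1

On the unit ball, the server's objective is within $2$ of $M$. By (4),
$$\Phi(w_{t+1})\le\Phi(w_t)-\chi(w_t)+16.$$
Lemma 1 gives the required accuracy when $C_0$ is large enough.

After the first step, every transmitted quantity is within $O(1)$ of its prediction. Each link therefore carries $O(d)$ bits per step. The first message of each worker takes $O(d\log(2+G)+\log(2+\Delta))$ bits. Summing and restoring the original units proves the theorem. ∎

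### A.3 Proof of Theorem 2

**Communication.** From the first refresh onward, $\|g_i-\tilde g_i\|\le\nu+5\nu=\rho$, including just before a refresh. The sketches are therefore well defined, each later refresh takes $O(d)$ bits, and each later loss value takes $O(\log\rho)$ bits. The amortized uplink cost per step is

$$
O(dm/\nu+m\log\rho+mk+\rho^2d+m)=O(dm^{2/3}).
$$

The server sends $O(d)$ bits per worker per step. Each step takes two rounds, and initialization costs as much as in Theorem 1.

**Accuracy of the first two sketches.** Condition on the past and on all $c_i,g_i$ at step $t$. Put $\xi_i^l=e_i^l-e_i$ and $\Gamma_{ij}=\langle Pe_i,Pe_j\rangle$. For $l\le3$, the error $\xi_i^l$ is $\sqrt{\pi m/d}$-sub-Gaussian. Lemma 2 gives

$$
\mathbb E\max_i\|(I-P)\xi_i^1\|=O(m/\sqrt d)=O(1),\qquad\mathbb E\max_i\|e_i^1\|=O(\sqrt m).
$$

Next,
$$\langle Pe_i^1,Pe_j^2\rangle-\Gamma_{ij}=\langle Pe_i^1,\xi_j^2\rangle+\langle\xi_i^1,Pe_j\rangle.$$
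Apply Lemma 2 with rank-one projectors, conditioning on the first sketches for the first term. The expected largest absolute entry is $O(\sqrt m\sqrt{m\log m/d})=O(1)$. Since $\Gamma$ is positive semidefinite, passing to $\widehat\Gamma$ at most doubles this error. For large $C_1$, Markov's inequality shows that with probability at least $1/2$,

$$
\max_i\|(I-P)\xi_i^1\|\le C_1,\qquad\max_{i,j}|\widehat\Gamma_{ij}-\Gamma_{ij}|\le C_1.\tag{5}
$$

**The weights define a good step.** Assume (5), and write $v(u,q)=u-P\sum_jq_je_j$. Because $Pg_i=Pe_i$,
$$\langle g_i,v(u,q)\rangle=\langle g_i,u\rangle-(\Gamma q)_i.$$
On its feasible set, the objective (3) is thus within $3C_1$ of $M(v(u,q))$.

Let $M_*=\min_{\|v\|\le1}M(v)$, and let $v^*$ minimize $M(v)+\|v\|^2/2$ on the unit ball. Then $M(v^*)\le M_*+1/2$. The optimality conditions give $v^*=-\sum_iq_i^*g_i$ with $q^*\ge0$ and $\sum_iq_i^*\le1$. Hence $v^*=v(u^*,q^*)$ for $u^*=(I-P)v^*$. This pair is feasible, by (5) and $q^{*\top}\Gamma q^*=\|Pv^*\|^2\le1$. The server's pair $(u,q)$ therefore satisfies

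$$
M(v(u,q))\le M_*+\tfrac12+6C_1,\qquad\|v(u,q)\|^2\le2+2C_1.
$$

**The subspace $\mathcal V$ contains a good step.** Let $\xi=\sum_iq_i(e_i^4-e_i)$. Given the earlier sketches, $\xi$ is $\sqrt{\pi/d}$-sub-Gaussian, because
$$\sum_{i:q_i>0}\frac{q_i^2\rho^2}{\lceil q_i\rho^2d\rceil}\le\frac1d.$$
The vector $v'=v(u,q)-P\xi=u-P\sum_iq_ie_i^4$ lies in $\mathcal V$, and
$$M(v')\le M(v(u,q))+\max_i|\langle Pe_i,\xi\rangle|.$$
By Lemma 2, both $\|\xi\|$ and this maximum have expectation $O(1)$.

Consequently, there is an absolute constant $C_2\ge1$ such that $\|v'\|\le C_2$ and $M(v')\le M_*+C_2$ with probability at least $1/4$. Use the point $v'/C_2$ on this event and the point $0$ otherwise. Convexity gives

$$
\mathbb E\min_{v\in\mathcal V,\ \|v\|\le1}M(v)\le M(0)-\frac{M(0)-M_*}{4C_2}+1.
$$

**The final step.** The third sketches are independent of $\mathcal V$, which contains $o$ and has dimension at most $m+2$. On the unit ball of $\mathcal V$, the objective in line 4 differs from $M$ by at most $2\max_i\|P_{\mathcal V}\xi_i^3\|$, where $P_{\mathcal V}$ projects onto $\mathcal V$. This has expectation $O(1)$ by Lemma 2. With (4), we obtain
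$$\mathbb E\Phi(w_{t+1})\le\Phi(w_t)-\frac{\chi(w_t)}{4C_2}+O(1).$$
None of these constants depends on $C_0$, so Lemma 1 completes the proof. ∎

## B Analysis of the Lower Bounds

### B.1 The Lookup Problem

Fix integers $H\ge2$ and $B,\nu,h,n\ge1$, and let $m=\nu^3+h$. Put $B_0=\nu$, $B_1=\dots=B_{H-1}=B$, and $B_H=1$. Consider a tree with its root at level $H$, in which each node at level $\ell+1$ has $B_\ell$ children. A node at level $\ell$ has $S_\ell=B_0\cdots B_{\ell-1}$ leaves below it. The $S=\nu B^{H-1}$ leaves are the *stages*. For a stage $t$, let $j(t)\in[\nu]$ be its position among its siblings. Define

$$
W=2mSn,\quad N=\lceil e^{n/8}\rceil,\quad\sigma=\nu/128,
$$
$$
M_{H+1}=1,\quad N_\ell=W^2M_{\ell+1},\quad M_\ell=WN_\ell^2\qquad(0\le\ell\le H).
$$

Constants may depend on $H$, and $o(1)$ refers to the limit $n/\log W\to\infty$. Note that $M_{\ell+1}$ divides $M_\ell$ and that $\log M_0=O(\log W)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$.

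Each stage $t$ independently receives a key $z_t\sim\gamma$, a uniform password $a_t\in\mathbb Z_{M_0}$, and a uniform *holder* $i_t\in[h]$. The password $a_v$ of a node $v$ at level $\ell$ is the sum of the passwords of the stages below it, modulo $M_\ell$.

To *plant* a value in a list is to overwrite a uniformly random entry with it. The workers form two *sides* and receive the following data, with all further random choices independent.

- **Key workers.** There are $\nu$ groups of $\nu^2$ workers. For each stage $t$, each worker $i$ in group $j(t)$ receives $X_{i,t}=z_t+\sigma\xi_{i,t}$, where $\xi_{i,t}\sim\gamma$.
- **Table workers.** For each stage $t$, each of the other $h$ workers receives a table of $N$ independent pairs from $\gamma\otimes\operatorname{Unif}(\mathbb Z_{M_0})$. The pair $(z_t,a_t)$ is planted in the table of worker $i_t$.
- **Verification lists.** For each node $v$ at level $\ell$, each side receives its own list of $N_\ell$ independent uniform elements of $\mathbb Z_{M_\ell}$, with $a_v$ planted. All workers on that side know this list.

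Denote this distribution by $\mathbb P$. The task is to output the password of the root.

A *$J$-step protocol* is deterministic and has at most $J$ steps. At each step, the past replies determine a worker, which replies with one bit computed from its data and the past replies. The output is a function of the replies.

Such a protocol is *private* if two further conditions hold. The server sends the chosen worker one bit, determined by the past replies, before each reply. Each reply depends on the past only through the bits on that worker's own link.

The next two lemmas are used to prove Lemma 5.

**Lemma 3 (Planting).** Let $\mathbf Y$ be a list of $N'$ independent samples from $\mu$, and let $p$ be a $[0,1]$-valued function of the list. Put $p_\varnothing=\mathbb Ep(\mathbf Y)$, and let $p_y$ be the same expectation after planting $y$. If $p_\varnothing>0$ and $0<\delta<1$, then

$$
\mu\{y:p_y<(1-\delta)p_\varnothing\}\le\frac{2\ln(1/p_\varnothing)}{\delta^2N'}.
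$$

**Lemma 4 (Small sets force a large score).** Let $\Lambda>0$ be smooth and $\gamma$-integrable, with $\nabla^2\ln\Lambda\succeq-\kappa I$ for some $\kappa\ge0$. Let $\Psi$ be the standard normal distribution function. If $b>0$ and $\gamma(\mathcal B)\le\Psi(-b)$, then

$$
\int_{\mathcal B\cap\{\|\nabla\ln\Lambda\|\le b/2\}}\Lambda\,d\gamma\le e^{-b^2/(8\kappa+8)}\int\Lambda\,d\gamma.
$$

**Lemma 5 (Cost of the lookups).** Let $n/\log W$ be sufficiently large. A $J$-step protocol that succeeds with probability at least $1/3$ under $\mathbb P$ has $J=\Omega(\nu^2Sn)$. If it is private, then also $J=\Omega(hSn)$.

Let $\bar X_t$ be the average of $X_{i,t}$ over group $j(t)$. We call the data *good* if the following three conditions hold.

1. The two verification lists of each node $v$ have only $a_v$ in common.
2. The keys of any two distinct table entries, over all stages and workers, are at distance at least $\sqrt n/2$.
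3. For all $i$ and $t$, we have $\|z_t\|\le\frac32\sqrt n$, $\|X_{i,t}\|\le2\nu\sqrt n$, and $\|\bar X_t-z_t\|\le\sqrt n/64$.

The first condition fails with probability at most $(H+1)S/W$. The second fails with probability at most $(hSN)^2\Pr(\chi_n^2<n/8)\le W^2N^2e^{-n/2}$. The third fails with probability at most $We^{-\Omega(n)}$ by chi-square tail bounds. Thus the data are good with probability $1-o(1)$.

### B.2 The Local Objectives

**Variables.** Choose unit vectors $u_a\in\mathbb R^{d_0}$, for $0\le a<M_0$, with pairwise inner products at most $1/8$. Random sign vectors show that $d_0=O(\log W)$ suffices. Write $\hat x=x/\|x\|$. The *cap* of $a$ is the set of unit vectors within distance $1/8$ of $u_a$.

The variable $w$ consists of

- registers $x_{\ell,j}\in\mathbb R^{d_0}$, for $0\le\ell\le H$ and $j\in[B_\ell]$;
- a vector $y\in\mathbb R^n$;
- a scalar $\lambda_0$, and one scalar $\lambda_i$ for each key worker.

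A register $x$ at level $\ell$ is *empty* if $\|x\|\le2$. It *holds* the label $a$ if $\|x\|\ge3S_\ell$ and $\hat x$ lies in the cap of $a$.

**Register potentials.** Fix a smooth function $\psi$ that equals $1$ on $[0,1/16]$, equals $0$ on $[1/8,\infty)$, and has $\psi'<0$ in between. Let $\zeta(s)=\int_0^s\min\{(s'-1)_+,1\}\,ds'$. For a set $\mathcal L$ of labels, define

$$
Y_{\ell,\mathcal L}(x)=6\big(\zeta(\|x\|)-\zeta(\|x\|-3S_\ell)\big)\sum_{a\in\mathcal L}\psi(\|\hat x-u_a\|).
$$

The caps are disjoint, so $0\le Y_{\ell,\mathcal L}\le18S_\ell$. The radial factor vanishes for $\|x\|\le1$ and is $O(\|x\|)$. The angular factor has first and second derivatives $O(\|x\|^{-1})$ and $O(\|x\|^{-2})$. Hence $Y_{\ell,\mathcal L}$ is $O(1)$-Lipschitz and $O(1)$-smooth.

Also fix functions $U_a\ge1$, with values and first two derivatives $O(1)$, such that $U_a(x)=1+\frac12\|x-3u_a\|^2$ for $\|x\|\le2$.

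**Lemma 6 (One register).** Let $\mathcal L\cap\mathcal L'=\{a\}$ and $\alpha\in[1/3,2/3]$. Put
$$V(x)=5\zeta(\|x\|)-\alpha Y_{\ell,\mathcal L}(x)-(1-\alpha)Y_{\ell,\mathcal L'}(x).$$

1. If $x$ is not empty and does not hold $a$, then $\|\nabla V(x)\|\ge c_1$, where $c_1>0$ is an absolute constant.
2. If $x$ is empty, then $\|b\nabla V(x)+\nabla U_a(x)\|\ge1/8$ for every $b\ge0$.

**Configurations.** A *configuration* $\mathbf c$ marks each register as empty or assigns it a label. A level is *full* if none of its registers is empty. Let $j_\ell(\mathbf c)$ be the index of the first empty register at level $\ell$, or $1$ if the level is full.

We assign a tree node to each register. Let $v_{H,1}$ be the root. For $\ell<H$, let $v_{\ell,j}(\mathbf c)$ be the $j$-th child of $v_{\ell+1,j_{\ell+1}(\mathbf c)}(\mathbf c)$. This node depends only on the levels above $\ell$.

Suppose that the root register is empty in $\mathbf c$ and some level is full. Let $\ell-1$ be the highest full level, let $a$ be the sum of its labels modulo $M_\ell$, and put
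$$\operatorname{carry}_{\mathbf c}(w)=U_a(x_{\ell,j_\ell(\mathbf c)}).$$
In all other cases, put $\operatorname{carry}_{\mathbf c}=0$.

**Interpolation.** Fix a smooth step function $\vartheta$ that equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$. Map each register $x$ at level $\ell$ to

$$
\big(\vartheta(\|x\|/S_\ell)\,\psi(\|\hat x-u_a\|/2)\big)_{a}\in\mathbb R^{M_0}.
$$

An empty register maps to zero, and a register holding $a$ maps to the $a$-th basis vector. We encode configurations in the same way. The coordinates of this map have disjoint supports, so its first two derivatives are $O(S_\ell^{-1})$ and $O(S_\ell^{-2})$.

Let $\phi_{\ge\ell}(w)$ concatenate the images of all registers at levels at least $\ell$. For functions $F_{\mathbf c}$ that depend on $\mathbf c$ only through its restriction $\mathbf c_{\ge\ell}$ to these levels, define

$$
\mathcal I_\ell[F_{\mathbf c}](w)=\sum_{\mathbf c_{\ge\ell}}\psi\big(\|\phi_{\ge\ell}(w)-\mathbf c_{\ge\ell}\|\big)F_{\mathbf c}(w).
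$$

Let $\mathcal I_{H+1}$ be the identity. Distinct configurations are at distance at least $1$, and $\phi_{\ge\ell}$ acts separately on each register. This gives three properties.

- **(I1)** Near any point, at most one weight in the sum is nonzero.
- **(I2)** Each weight has gradient $O(S_\ell^{-1})$ and Hessian $O(S_\ell^{-2})$. Its partial gradient in a register at level $\ell'$ is $O(S_{\ell'}^{-1})$.
- **(I3)** If every register at level at least $\ell$ is empty or holds a label, then near $w$ the sum equals $F_{\mathbf c}$ for the corresponding configuration.

**Objectives.** Let $\operatorname{hub}(y)$ equal $\|y\|^2/2$ for $\|y\|\le3$ and $3\|y\|-9/2$ otherwise. Let $\operatorname{clip}(y)=\nu\,\varpi(\|y\|/\nu)\hat y$. Here $\varpi$ is smooth, equals the identity on $[0,3]$, is constant on $[4,\infty)$, and satisfies $0\le\varpi'\le1$. The map $\operatorname{clip}$ is $1$-Lipschitz, has norm at most $\min\{\|y\|,4\nu\}$, and has second derivative $O(1/\nu)$.

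Let $A,A_0,\dots,A_H\ge1$ be constants. For a side with verification lists $\mathcal L(v)$, viewed as sets, put

$$
F^{\rm side}=\sum_{\ell=0}^HA_\ell\Big(\sum_j5\zeta(\|x_{\ell,j}\|)-\mathcal I_{\ell+1}\Big[\sum_jY_{\ell,\mathcal L(v_{\ell,j}(\mathbf c))}(x_{\ell,j})\Big]\Big)+\mathcal I_0[\operatorname{carry}_{\mathbf c}].
$$

Let $\bar\lambda_j$ be the average of $\lambda_i$ over group $j$. A key worker $i$ in group $j$ has the objective

$$
\begin{aligned}
f_i={}&F^{\rm key}+\lambda_0+\nu^3(\lambda_i-\bar\lambda_j)\\
&+A\Big(\operatorname{hub}(y)-\mathcal I_1\big[\langle X_{i,v_{0,j}(\mathbf c)},\operatorname{clip}(y)\rangle/\sqrt n\big]+13\,\mathcal I_0\big[\mathbf 1\{j_0(\mathbf c)=j\}\big]\Big).
\end{aligned}
$$

A table worker $i$ has the objective

$$
f_i=F^{\rm table}-\lambda_0+\sum_t\ \sum_{(z,a)\text{ in its table for }t}\psi(\|y-z/\sqrt n\|)\,U_a(x_{0,j(t)}).
$$

Each $f_i$ depends only on the data of worker $i$.

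**Lemma 7 (Embedding).** The constants $A,A_0,\dots,A_H$ and a constant $\eta\in(0,1)$ can be chosen so that the following hold for all good data.

1. Each $f_i$ is $O(1)$-smooth and $O(\sqrt B+\nu^3)$-Lipschitz. Moreover, $|f_i(0)|=O(1)$ and $\max_if_i\ge-O(S)$.
2. Suppose $q\in\Delta_m$ is supported on the workers attaining $\max_if_i(w)$, and $\|\sum_iq_i\nabla f_i(w)\|\le\eta$. Then $x_{H,1}$ holds the password of the root.

### B.3 Proof of Theorem 3

Take $\nu=1$ for part 1 and $\nu=\lfloor(m-1)^{1/3}\rfloor$ for part 2. For a small constant $c_0\in(0,1)$, set

$$
h=m-\nu^3,\quad n=\lfloor d/2\rfloor,\quad H=\lceil2\theta\rceil+1,\quad B=\lfloor(c_0K/\nu)^{1/(H-1)}\rfloor.
$$

For large $C$, we have $1\le B\le\min\{\sqrt d,\sqrt K\}$ and $2^{1-H}c_0K\le S\le c_0K$. Also $\log W=O(\log d)$ and $d\ge C^{1/\theta}$, so $n/\log W$ is as large as required. The construction uses $n+\nu^3+O((\nu+B)\log d)\le d$ coordinates. The objectives ignore the remaining ones.

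Let $L_0\ge1$ be the smoothness constant in Lemma 7. Define

$$
R_i(w)=\frac{Ls^2}{L_0}f_i(w/s),\qquad s=\frac{2L_0\varepsilon}{\eta L}.
$$

These functions are $L$-smooth for good data. The scaling multiplies gradients by $2\varepsilon/\eta$ and values by $O(\varepsilon^2/L)$. By Lemma 7, Assumptions 1 and 2 hold for good data once $c_0$ is small and $C$ is large.

Run the given protocol on these objectives. For data that are not good, stop at the cost bound and replace undefined replies by zeros. For good data, Markov's inequality shows that the output satisfies $\|\nabla\Phi_{1/(2L)}(w)\|\le2\varepsilon$ with probability at least $1/2$.

On this event, (2) shows that $\hat w/s$ satisfies the hypothesis of Lemma 7(2), and that $\|w/s-\hat w/s\|\le1/2$. At $\hat w/s$, the root password maximizes $a\mapsto\langle x_{H,1},u_a\rangle$ with margin at least $3(127/128-1/4)>2$. It therefore remains the maximizer at $w/s$. The server thus solves the lookup problem with probability $1/2-o(1)$. Fix the protocol's randomness so that the success probability is at least $1/3$.

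The server's messages are now functions of the past replies. A protocol of uplink cost $J$ is therefore a $J$-step protocol. A protocol of total cost $J$ becomes a private $J$-step protocol when we pair each bit with a dummy bit in the other direction. Lemma 5 gives total cost $\Omega((m-1)Sn)$ in part 1 and uplink cost $\Omega(\nu^2Sn)$ in part 2. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma 1

Let $u=\hat w-w$, so that $\|\nabla\Phi_{1/2}(w)\|=2\|u\|$. The convex function $v\mapsto\Phi(w+v)+\|v\|^2/2$ equals $\Phi(w)$ at $0$ and is at most $\Phi(w)-\|u\|^2/2$ at $u$. If $\|u\|\ge1$, evaluating it at $u/\|u\|$ gives $\chi(w)\ge\|u\|/2$. In all cases, $\|\nabla\Phi_{1/2}(w)\|\le2+4\chi(w)$.

Summing the assumed inequality over $t$ gives $a\,\mathbb E\chi(w_r)\le\Delta/T+b\le1+b$. ∎

### C.2 Proof of Lemma 2

Let $Z=s_1\gamma_1$. Then $\mathbb EZ=\sqrt{2/\pi}\,e/\rho$, so the sketch is unbiased. If $\epsilon$ is an independent uniform sign, then $\epsilon Z$ is standard Gaussian. Symmetrization gives
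$$\mathbb Ee^{\langle x,Z-\mathbb EZ\rangle}\le\mathbb Ee^{2\epsilon\langle x,Z\rangle}=e^{2\|x\|^2}.$$
Multiplying over the $k$ independent scaled terms proves part 1.

For part 2, take a $1/2$-net of size at most $5^D$ in the unit sphere of the range of each $P_j$. Then $\max_j\|P_j\xi_j\|$ is at most twice the maximum of $N5^D$ scalar $s$-sub-Gaussian variables. The expectation of that maximum is at most $2s\sqrt{\ln(N5^D)}$. ∎

### C.3 Proof of Lemma 3

The probability measure with density $p/p_\varnothing$ has KL divergence at most $\ln(1/p_\varnothing)$ from $\mu^{\otimes N'}$. The average of its marginals has density $f(y)=p_y/p_\varnothing$. Divergence from a product measure is at least the sum of the marginal divergences. Together with convexity, this gives

$$
\int(f\ln f-f+1)\,d\mu\le\frac{\ln(1/p_\varnothing)}{N'}.
$$

The integrand is nonnegative, and it is at least $\delta^2/2$ wherever $f<1-\delta$. ∎

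### C.4 Proof of Lemma 4

Let $E$ be the domain of integration, let $E_\lambda=E\cap\{\Lambda>\lambda\}$, and put $R=b/(2\kappa+2)$.

The Gaussian isoperimetric inequality (Borell, 1975) states that the $R$-neighborhood of a set of measure $\Psi(x)$ has measure at least $\Psi(x+R)$. Since $(\ln\Psi)'(x)\ge-x$, we have $\Psi(x+R)\ge e^{bR-R^2/2}\Psi(x)$ for $x\le-b$.

By Taylor's theorem, $\Lambda>\lambda e^{-bR/2-\kappa R^2/2}$ on the $R$-neighborhood of $E_\lambda$. Hence

$$
e^{bR-R^2/2}\gamma(E_\lambda)\le\gamma\{\Lambda>\lambda e^{-bR/2-\kappa R^2/2}\}.
$$

Integrating over $\lambda>0$ gives the factor $e^{-bR/2+(\kappa+1)R^2/2}=e^{-b^2/(8\kappa+8)}$. ∎

### C.5 Proof of Lemma 5

We may assume $J\le W/2$, since otherwise both bounds hold. Put $\delta=W^{-1/4}$. Let $\Pi$ be the transcript of replies, and let $\Pi_s$ be its prefix at time $s$, frozen after termination.

A worker is *consistent* with a prefix $\tau$ if its data produce the replies attributed to it in $\tau$. The prefix occurs exactly when all workers are consistent with it. Its probability therefore factors over parties whose data are independent.

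We will repeatedly single out one list or table of one party. Under a specified conditioning, let $p_\varnothing(\tau)$ be the probability that this party is consistent with $\tau$ when nothing is planted in that list. Let $p_y(\tau)$ be the probability when $y$ is planted. Call $\tau$ *regular* for the party if $p_\varnothing(\tau)\ge e^{-W}$.

Prefixes of regular transcripts are regular. When nothing is planted in the list, $\Pi$ is regular except with probability $2^Je^{-W}=o(1)$. For a regular $\tau$ and a list of length $N'$, Lemma 3 gives

$$
\mu\{y:p_y(\tau)<(1-\delta)p_\varnothing(\tau)\}\le2W^{3/2}/N'.\tag{6}
$$

**Step 1: every planted table entry is needed.** Fix a stage $t$. Let $\mathbb Q$ be the distribution in which $(z_t,a_t)$ is not planted in any table and everything else is unchanged. We claim that the protocol succeeds with probability $o(1)$ under $\mathbb Q$.

Set $\mathbb Q_0=\mathbb Q$. Let $v$ be the ancestor of $t$ at level $\ell$, with $v=t$ for $\ell=0$. Obtain $\mathbb Q_{\ell+1}$ from $\mathbb Q_\ell$ by omitting the planting in both verification lists of $v$.

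To compare these two distributions, condition on all keys and holders, on the passwords of all other stages, and on $a_t\bmod M_{\ell+1}$. Under this conditioning, $a_v$ has density at most $M_{\ell+1}$ with respect to the uniform distribution. The only data that can depend on $a_v$ are the two lists of $v$. Given $a_v=y$, a transcript $\tau$ has probability
$$p_y^{\rm key}(\tau)\,p_y^{\rm table}(\tau)\ \text{ under }\mathbb Q_\ell,\qquad p_\varnothing^{\rm key}(\tau)\,p_\varnothing^{\rm table}(\tau)\ \text{ under }\mathbb Q_{\ell+1}.$$

Under $\mathbb Q_{\ell+1}$, the transcript is conditionally independent of $a_v$. By (6), the first product is at least $(1-\delta)^2$ times the second, except on an event of $\mathbb Q_{\ell+1}$-probability
$$o(1)+4W^{3/2}M_{\ell+1}/N_\ell=o(1).$$
The two joint laws of the conditioned variables, $a_v$, and $\Pi$ are thus within total variation distance $o(1)$. These variables determine whether the protocol succeeds.

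Under $\mathbb Q_{H+1}$, the root password is uniform and independent of the data. This proves the claim.

**Step 2: hitting times.** Let $\mathcal G$ consist of all passwords, all verification lists, and the keys and holders of the stages other than $t$. Given $\mathcal G$, the key $z_t$ has law $\gamma$. Given also $z_t$ and $i_t$, the workers' data are independent.

Single out the stage-$t$ table of table worker $i$, and define $p^i$ conditionally on $\mathcal G$. Put

$$
\mathcal B_\tau^i=\{z:p^i_{(z,a_t)}(\tau)<(1-\delta)p^i_\varnothing(\tau)\},\qquad T_i=\inf\{s:z_t\in\mathcal B^i_{\Pi_s}\}.
$$

Restricting (6) to pairs with password $a_t$ shows that, for $\tau$ regular for $i$,

$$
\gamma(\mathcal B^i_\tau)\le2W^{3/2}M_0/N\le e^{-n/9}/W.\tag{7}
$$

The set $\mathcal B_\tau^i$ is initially empty and changes only when worker $i$ replies. Thus worker $i$ is the speaker at time $T_i$, and the finite hitting times are distinct.

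Let $\mathbb P_i$ be $\mathbb P$ conditioned on $i_t=i$. The probabilities of a prefix under $\mathbb P_i$ and $\mathbb Q$ differ only in the factor of worker $i$. Consider an event $\mathcal E$ that is determined by $\mathcal G$, $z_t$, and the transcript up to a stopping time, where that time is less than $T_i$ on $\mathcal E$. Summing over the stopped prefixes gives

$$
\mathbb P_i(\mathcal E)\ge(1-\delta)\mathbb Q(\mathcal E).\tag{8}
$$

Apply (8) to the event that $T_i=\infty$ and the protocol fails. The failure probability is at most $2/3$ under $\mathbb P$, and it is $1-o(1)$ under $\mathbb Q$. Hence

$$
\frac1h\sum_i\mathbb Q(T_i<\infty)\ge\frac13-o(1)\ge0.3.\tag{9}
$$

**Step 3: the uplink bound.** Let $\Lambda_\tau(z)$ be the probability that all key workers are consistent with $\tau$, given $\mathcal G$ and $z_t=z$. It is a product over key workers. Only $\nu^2$ factors depend on $z$, and each has the form $\mathbb Ef(z+\sigma\xi)$ with $0\le f\le1$.

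Unless such a factor vanishes identically, it is smooth and positive. Under the law of $\xi$ reweighted by $f(z+\sigma\xi)$, its logarithm has gradient $\sigma^{-1}\mathbb E\xi$ and Hessian $\sigma^{-2}(\operatorname{Cov}\xi-I)$. Thus $\nabla^2\ln\Lambda_\tau\succeq-2^{14}I$. Define the *score*
$$Z_t(s)=\nabla\ln\Lambda_{\Pi_s}(z_t).$$

Under $\mathbb Q$, given $\mathcal G$ and $\Pi_s=\tau$, the key $z_t$ has density proportional to $\Lambda_\tau$ with respect to $\gamma$. Apply Lemma 4 with $b=\sqrt n/3$, using (7), and take a union bound over $s\le J$. For each $i$, outside an event of $\mathbb Q$-probability $o(1)$,
$$T_i<\infty\quad\Longrightarrow\quad\|Z_t(T_i)\|>\sqrt n/6.$$
A table worker's reply does not change the score, so the threshold is already exceeded at time $T_i-1$. Apply (8) at the first time it is exceeded, and then use (9). We obtain

$$
\mathbb P\Big(\max_s\|Z_t(s)\|>\sqrt n/6\Big)\ge\frac14\qquad\text{for every stage }t.\tag{10}
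$$

We now bound the scores of all stages together under $\mathbb P$. Let $\mathcal K$ contain all random choices except the noises $\xi_{i,t}$. Put $\mu_{i,t}(s)=\mathbb E[\xi_{i,t}\mid\mathcal K,\Pi_s]$. The gradient formula above gives

$$
Z_t(s)=\sigma^{-1}\sum_{i\text{ in group }j(t)}\mu_{i,t}(s).
$$

Each $\mu_{i,t}$ is a martingale starting at zero. Given $\mathcal K$ and a prefix, the noises of different workers remain independent. Hence $\mu_{i,t}$ changes only when worker $i$ replies, and the martingales of different workers are orthogonal. Writing $\xi$ for the vector of all noises, we get

$$
\sum_t\mathbb E\|Z_t(J)\|^2=\sigma^{-2}\,\mathbb E\big\|\mathbb E[\xi\mid\mathcal K,\Pi]\big\|^2.
$$

For an event $E$ and $x=\mathbb E[\xi\mid E]$, Jensen's inequality gives $e^{\|x\|^2}\le e^{\|x\|^2/2}/\Pr(E)$. Equivalently, $\|x\|^2\le2\ln(1/\Pr(E))$. Apply this conditionally on $\mathcal K$ to each transcript. Since there are at most $2^J$ transcripts, the last display is at most $2\sigma^{-2}J\ln2$.

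Doob's maximal inequality and (10) now yield

$$
\frac S4\le\frac{36}n\cdot\frac{2J\ln2}{\sigma^2}.
$$

Therefore $J=\Omega(\nu^2Sn)$.

**Step 4: the bound for private protocols.** Step 3 covers $h=1$, so let $h\ge2$. Since finite hitting times are distinct, for $i\ne l$ we have

$$
\mathbf 1\{T_l<T_i\}+\mathbf 1\{T_i<T_l\}\ge\tfrac12\big(\mathbf 1\{T_i<\infty\}+\mathbf 1\{T_l<\infty\}\big).
$$

With (9), this gives $\sum_{i}\sum_{l\ne i}\mathbb Q(T_l<T_i)\ge0.15\,h(h-1)$.

Let $\mathcal B^{l,t}$ be the union of the stage-$t$ sets $\mathcal B^l_\tau$ over the prefixes $\tau$ of $\Pi$ that are regular for $l$. By (7), its measure is at most $\beta=e^{-n/9}$. Apply (8) to the event that $T_l<T_i$ and $\Pi_{T_l}$ is regular for $l$. Averaging over $i$ gives

$$
\sum_l\mathbb P\big(i_t\ne l,\ z_t\in\mathcal B^{l,t}\big)\ge(h-1)/10.\tag{11}
$$

Let $D_l$ count the stages $t$ with $i_t\ne l$ and $z_t\in\mathcal B^{l,t}$. Let $\Pi^l$ be the binary history of worker $l$'s link. Condition on all passwords, verification lists, and holders, and on the keys of the stages held by $l$.

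This conditioning fixes everything on which the law of worker $l$'s data depends. Because the protocol is private, each $\mathcal B^{l,t}$ is now a function of $\Pi^l$ alone. The keys $z_t$ with $i_t\ne l$ are still independent with law $\gamma$.

For a fixed link history $\omega$, let $D_l(\omega)$ be the count obtained from the sets determined by $\omega$. It is a sum of at most $S$ independent indicators, each of mean at most $\beta$. Thus $\mathbb E\beta^{-D_l(\omega)}\le2^S$, and

$$
\mathbb E\big[\beta^{-D_l}4^{-|\Pi^l|}\big]\le\sum_\omega4^{-|\omega|}2^S\le2^{S+1}.
$$

Jensen's inequality gives $\frac n9\mathbb ED_l\le\mathbb E|\Pi^l|\ln4+(S+1)\ln2$. Sum over $l$, and use (11) together with $\sum_l|\Pi^l|\le2J$. The result is

$$
\frac{nS(h-1)}{90}\le2J\ln4+h(S+1)\ln2.
$$

For large $n$, this implies $J=\Omega(hSn)$. ∎

### C.6 Proof of Lemma 6

Write $r=\|x\|$ and
$$V=5\zeta(r)-6\big(\zeta(r)-\zeta(r-3S_\ell)\big)\,\omega(\hat x).$$
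Outside the cap of $a$ we have $0\le\omega\le2/3$, so $\partial_rV\ge\zeta'(r)\ge0$ there. A direction in any other cap has inner product at most $1/4$ with $u_a$. Hence $\omega(\hat x)=\psi(\|\hat x-u_a\|)$ whenever $\langle\hat x,u_a\rangle>1/4$. For $r\le3S_\ell$, we have $V=\zeta(r)(5-6\omega)$.

**Part 1.** Here $r>2$, so $\zeta'(r)=1$. If $\hat x$ is outside the cap of $a$, then $\partial_rV\ge1$.

Otherwise $r<3S_\ell$ and $\partial_rV=5-6\omega$. This has absolute value at least $1/2$ unless $\omega\in[3/4,11/12]$. In that range, $|\psi'|$ is bounded below. The spherical gradient of $\|\hat x-u_a\|$ has norm at least $1/2$ there, and $\zeta(r)/r\ge1/4$. The tangential gradient of $V$ is therefore bounded below.

**Part 2.** Here $\nabla U_a=x-3u_a$. If $r\le1$, then $\nabla V=0$ and $\|\nabla U_a\|\ge2$. For $1<r\le2$, let $\varkappa=\langle\hat x,u_a\rangle$ and consider three cases.

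- If $\varkappa\le1/4$, then $\partial_rV\ge0$ and $\partial_rU_a=r-3\varkappa\ge1/4$.
- If $\varkappa\ge1-1/512$, then $\omega=1$. Hence $\partial_rV\le0$ and $\partial_rU_a\le-1/2$.
- Otherwise, differentiate along the unit tangent vector proportional to $u_a-\varkappa\hat x$. The function $\omega$ does not decrease in this direction, so the derivative of $V$ is nonpositive. The derivative of $U_a$ is $-3\sqrt{1-\varkappa^2}\le-1/8$. ∎

### C.7 Proof of Lemma 7

**Part 1.** Suppose that each $F_{\mathbf c}$ is $O(1)$-smooth, with values $O(S_\ell^2)$ and gradient $O(S_\ell)$. By (I1), (I2), and the product rule, $\mathcal I_\ell[F_{\mathbf c}]$ is $O(1)$-smooth. Its gradient is $O(\sup|F_{\mathbf c}|/S_\ell+\sup\|\nabla F_{\mathbf c}\|)$. This applies to each interpolated term.

- For $\ell<H$, the verification term inside $\mathcal I_{\ell+1}$ has values at most $18S_{\ell+1}$ and gradient $O(\sqrt{B_\ell})$. It is $O(1)$-smooth because it is separable across registers.
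- The key term inside $\mathcal I_1$ has values $O(\nu^2)$, gradient $O(\nu)$, and Hessian $O(1)$. Here $S_1=\nu$.
- The terms inside $\mathcal I_0$ have bounded values and derivatives.

For good data, the table summands have disjoint supports in $y$, so their sum has bounded values and derivatives. The remaining terms are $O(1)$-smooth and have gradient $O(\sqrt B+\nu^3)$. This proves the smoothness and Lipschitz bounds. Direct evaluation gives $|f_i(0)|=O(1)$.

Finally, $\max_if_i$ is at least half the sum of two quantities: the average objective in one key group, and the objective of one table worker. All $\lambda$-terms cancel in this sum. We have $F^{\rm side}\ge-O(S)$, $\|\bar X_t\|\le2\sqrt n$, and $\operatorname{hub}(y)-2\|y\|\ge-2$. Hence $\max_if_i\ge-O(S)$.

**Part 2.** Let $f_q=\sum_iq_if_i$, and take $\eta$ to be a sufficiently small absolute constant.

*The weights are balanced.* Let $\alpha$ be the total weight of the key workers. Since $\partial_{\lambda_0}f_q=2\alpha-1$, we have $\alpha\in[1/3,2/3]$. For a key worker $i$, let $\bar q_i$ be the average weight in its group. The derivatives in the variables $\lambda_i$ give

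$$
\Big(\sum_{i\text{ key}}(q_i-\bar q_i)^2\Big)^{1/2}\le\eta/\nu^3.\tag{12}
$$

For a configuration $\mathbf c$, define

$$
b_{\mathbf c}=\frac1{\alpha\sqrt n}\sum_{j}\ \sum_{i\text{ in group }j}q_iX_{i,v_{0,j}(\mathbf c)}.
$$

By (12), replacing each $q_i$ by $\bar q_i$ changes this vector by at most $6\eta$. After the replacement, it is a convex combination of the vectors $\bar X_{v_{0,j}(\mathbf c)}/\sqrt n$, with coefficients proportional to the group weights. In particular, $\|b_{\mathbf c}\|\le2$.

*Every register is empty or correct.* We show by downward induction on $\ell$ that $x_{\ell,j}$ is empty or holds the password of its assigned node. Suppose this is true above level $\ell$, so that the nodes assigned to level $\ell$ are well defined.

By (I3), the level-$\ell$ summand contributes $A_\ell\nabla V$ to $\nabla_{x_{\ell,j}}f_q$, with $V$ as in Lemma 6. Higher levels do not involve $x_{\ell,j}$. By (I2), a lower level $\ell'$ contributes $O(A_{\ell'}S_{\ell'+1}/S_\ell)=O(A_{\ell'})$. The key term contributes $O(A)$, because $|\langle b_{\mathbf c},\operatorname{clip}(y)\rangle|\le8\nu$ and its weights have gradient $O(1/\nu)$. All other terms also contribute $O(A)$.

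Choose each $A_\ell$ to be a sufficiently large multiple of $A+\sum_{\ell'<\ell}A_{\ell'}$. Then $\|\nabla V\|<c_1$, and Lemma 6(1) completes the induction.

Let $\mathbf c$ be the resulting configuration. By (I3), every interpolation equals its $\mathbf c$-term near $w$. Suppose, for a contradiction, that the root register is empty.

*Case 1: some level is full.* Let $\ell-1$ be the highest full level. The register $x=x_{\ell,j_\ell(\mathbf c)}$ is empty. Let $v$ be its assigned node. Level $\ell-1$ holds the passwords of all children of $v$, and their sum modulo $M_\ell$ is $a_v$. Thus
$$\nabla_xf_q=A_\ell\nabla V(x)+\nabla U_{a_v}(x).$$
By Lemma 6(2), this has norm at least $1/8>\eta$, a contradiction.

*Case 2: no level is full.* Put $j=j_0(\mathbf c)$ and $t=v_{0,j}(\mathbf c)$. We have

$$
\nabla_yf_q=\alpha A\big(\nabla\operatorname{hub}(y)-D\operatorname{clip}(y)^\top b_{\mathbf c}\big)+O(1),
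$$

where the last term comes from the tables and does not depend on $A$ or the $A_\ell$. For large $A$, the vector in parentheses has norm at most $1/32$. Its norm would be at least $1$ if $\|y\|>3$. Therefore $\|y\|\le3$ and $\|y-b_{\mathbf c}\|\le1/32$.

Since $|\langle\bar X_{t'},y\rangle|\le6\sqrt n$ for every stage $t'$, the average objective in group $j$ exceeds that in each other group by at least $(13-12)A$. Every other group thus contains a worker that is not a maximizer and has $q_i=0$. By (12), the average weight in such a group is at most $\eta/\nu^3$. These groups together therefore have weight at most $\eta$. Consequently,

$$
\|y-z_t/\sqrt n\|\le\frac1{32}+\frac1{64}+O(\eta)\le\frac1{16}.
$$

At $w$, the table summand of the planted pair $(z_t,a_t)$ equals $U_{a_t}(x_{0,j})\ge1$, and all other table summands vanish. The holder $i_t$ is then the only table worker that can be a maximizer, so it has weight $1-\alpha$. The register $x_{0,j}$ is empty and is assigned to $t$, and

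$$
\nabla_{x_{0,j}}f_q=A_0\nabla V(x_{0,j})+(1-\alpha)\nabla U_{a_t}(x_{0,j}).
$$

By Lemma 6(2), this has norm at least $1/24>\eta$, again a contradiction.

The root register is therefore not empty, so it holds the password of the root. ∎
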